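\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\ee{\mathcal{E}}
\def\E{\mathrm{E}}
\def\d{\mathrm{d}}
\def\eps{\varepsilon}

\begin{document}

\begin{center}{\Large\bf Uniform Extreme-Value Limits for Copulas with Gaussian and Exponential Factors}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}

Krupskii and Genton found the extreme-value limit of a bivariate Gaussian vector with added exponential factors, for fixed parameters. We develop a theory that is uniform in the parameters. It covers any dimension $d$, any correlation matrix and any number of factors, under one condition on the negative loadings that cannot be dropped. The copula of the maxima of $n$ replicates is within $O\{(\log d)^{3/2}/(\log n)^{1/2}\}$ of an extreme-value copula that we construct, and this order is optimal in both $d$ and $n$. For parameters that vary arbitrarily with $n$, we give an explicit necessary and sufficient condition for tail independence. We also find all possible limits of the bivariate model. Apart from independence, they are mixtures of the Krupskii--Genton limit over one exponential or truncated normal variable.

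\medskip\noindent
{\bf Some key words:} Extreme-value copula; Factor model; H\"usler--Reiss distribution; Rate of convergence; Triangular array.

\noindent{\bf Short title}: Uniform Extreme-Value Limits for Factor Copulas

\section{Introduction}

Variables recorded over a region are often extreme together more frequently than a Gaussian process allows. To account for this, Krupskii and Genton (2019) use the copula of
\begin{equation}\label{spatial}
W_i(s)=Z_i(s)+\alpha_{i0}^U\ee_0^U+\alpha_i^U\ee_i^U-\alpha_{i0}^L\ee_0^L-\alpha_i^L\ee_i^L\quad(i=1,\ldots,p),
\end{equation}
where the $Z_i$ are cross-correlated Gaussian processes with unit variance, the loadings are nonnegative, and the factors are independent $\mathrm{Exp}(1)$ variables. Their Proposition 1 concerns a pair of variables without lower factors,
\begin{equation}\label{pair}
W_i=Z_i+\alpha_{i0}\ee_0+\alpha_i\ee_i\quad(i=1,2),\qquad \rho=\mathrm{cor}(Z_1,Z_2).
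\end{equation}
Put $\delta_i=\alpha_{i0}/\alpha_i$. They prove tail independence when $\min(\delta_1,\delta_2)<1$. When $\min(\delta_1,\delta_2)>1$, they obtain the stable tail dependence function in closed form. Written as an expectation, it is
\begin{equation}\label{KG}
\ell^0(x_1,x_2)=\E\max\bigl\{x_1(1-\pi_1)e^{\pi_1\ee_1},\ x_2(1-\pi_2)e^{\pi_2\ee_2+\varrho Z_0-\varrho^2/2}\bigr\},
\end{equation}
where $\pi_i=1/\delta_i$, $\varrho^2=\mathrm{var}(Z_1/\alpha_{10}-Z_2/\alpha_{20})$, and $Z_0$ is an independent standard normal variable.

Much is now known when the parameters are fixed. A single exponential factor leads to the H\"usler--Reiss copula; see Krupskii, Huser and Genton (2018) and Krupskii, Joe, Lee and Genton (2018). Other additive factor models are treated by Krupskii and Genton (2018), Gong and Huser (2022) and Krupskii and B\'eranger (2025). For joint tails of more general linear and random scale constructions, see Jan{\ss}en and Drees (2018), Engelke et al.\ (2019) and Zhang et al.\ (2023).

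Parameters that change with the sample size $n$ have been studied mainly for the normal distribution and its relatives. H\"usler and Reiss (1989) found the limits for Gaussian arrays. Liao and Peng (2014) and Hashorva et al.\ (2016) obtained bivariate rates of order $1/\log n$ under refined conditions on the correlation. Skewed arrays appear in Hashorva and Ling (2016) and Beranger et al.\ (2019).

Neither line of work describes (\ref{spatial}) over its whole parameter space, and the convergence to (\ref{KG}) is far from uniform. For example, take $\rho=1$, $\delta_1=\delta_2=2$ and $\alpha_{20}=2\alpha_{10}\to0$. Then the copula tends to complete dependence, while (\ref{KG}) tends to independence.

In this paper, we prove an extreme-value approximation that holds uniformly in the parameters and in the dimension, with its exact worst-case rate. We then extend both parts of the Krupskii--Genton proposition, the dichotomy and the limit formula, to parameters that vary with $n$. We know of no earlier result of either kind for exponential factors. Letting the approximating law depend on $n$ is the penultimate idea of Fisher and Tippett (1928). Our proofs combine exponential tilting (Daniels, 1954) with integration by parts in the manner of Stein's method; see Feidt (2013) and Bartholm\'e and Swan (2013) for other uses of that method in extremes.

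Section \ref{sec2} defines the class of models and gives the approximation and its optimality. Section \ref{sec3} treats tail dependence and the possible limits, and Section \ref{sec4} lists open questions. All proofs are in the Appendix.

\section{The model and its extreme-value approximation}\label{sec2}

We write $\Phi$ and $\phi$ for the standard normal distribution function and density. Operations on vectors are componentwise, and $d,n\ge2$. Let
\begin{equation}\label{model}
W_j=Z_j+\sum_{k=1}^m a_{jk}\ee_k\quad(j=1,\ldots,d).
\end{equation}
Here $(Z_1,\ldots,Z_d)$ is Gaussian with standard margins and any correlation matrix $\Sigma$, the $\ee_k$ are i.i.d.\ $\mathrm{Exp}(1)$ and independent of it, and the $a_{jk}$ are real. Model (\ref{spatial}) at finitely many locations has this form.

Let $C$ be the copula of (\ref{model}), let $F_j$ be its margins, and put $Y_j=1/\{1-F_j(W_j)\}$. Define
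$$C_n(u)=C(u^{1/n})^n,\qquad \ell_n(x)=n\Pr(\max_jx_jY_j>n)\quad(x\ge0).$$
Thus $C_n$ is the copula of the maxima of $n$ replicates, and $\ell_n(x)=n\{1-C(1-x/n)\}$ for $x\le n$. The extreme-value copulas are the functions $\exp\{-\ell(-\log u)\}$, where the stable tail dependence function is $\ell(x)=\E\max_jx_j\Xi_j$ for nonnegative variables $\Xi_j$ with unit means; see Segers (2012). Let $\Delta_n$ be the distance, in the supremum norm, from $C_n$ to the set of all extreme-value copulas.

Our only assumption is that, for some $\eta\in(0,1]$ and all $j$,
\begin{equation}\label{cond}
\prod_{k=1}^m\max(1,-a_{jk}/r_j)\le n^{1-\eta},\qquad r_j=\max(1/\log n,a_{j1},\ldots,a_{jm}).
\end{equation}
Nonnegative loadings always satisfy (\ref{cond}) with $\eta=1$, so it places no restriction on (\ref{pair}). For (\ref{spatial}), it suffices that $(1+\alpha_{i0}^L\log n)(1+\alpha_i^L\log n)\le n^{1-\eta}$. The approximating stable tail dependence function is
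$$\ell_n^*(x)=\E\Bigl\{\max_j\frac{x_jY_j}{\E(Y_j\mid\Omega)}\Bigm|\Omega\Bigr\},\qquad\Omega=\{n<\max_jY_j\le nd\}.$$

\begin{prop}\label{p1}\rm
Let $\eps=(\log d)^{3/2}/(\log n)^{1/2}$. There is a constant $K$, depending only on $\eta$, with the following property. If (\ref{cond}) holds and $\eps\le1/K$, then $\Pr(\Omega)>0$ and
\begin{equation}\label{main}
\sup_{u\in(0,1]^d}\bigl|C_n(u)-\exp\{-\ell_n^*(-\log u)\}\bigr|\le K\eps.
\end{equation}
Moreover, whenever $X=\max(1,x_1,\ldots,x_d)\le\log\log n$,
\begin{equation}\label{mainl}
|\ell_n(x)-\ell_n^*(x)|\le K\eps X^3\{1+\ell_n^*(x)\}.
\end{equation}
\end{prop}
Appendix \ref{a2} contains the proof. No other choice of extreme-value copula gives a better order.

\begin{prop}\label{p2}\rm
(a) There are absolute constants $K$ and $n_0$ such that, for all $d\ge2$ and $n\ge n_0$, some model (\ref{model}) with nonnegative loadings has $\Delta_n\ge\min(1,\eps)/K$. For $d=2$, it can be taken of the form (\ref{pair}), with $|\rho|<1$ and $1<\delta_1,\delta_2<\infty$.

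(b) There is a sequence of bivariate models (\ref{spatial}) that satisfies (\ref{cond}) with $\eta=0$ and has $\liminf_n\Delta_n>0$.
\end{prop}
Appendix \ref{a3} contains the proof.

\emph{Remark 1}. Over the models satisfying (\ref{cond}), we therefore have, for large $n$,
$$\sup\Delta_n\asymp\min\bigl\{1,\ (\log d)^{3/2}/(\log n)^{1/2}\bigr\}.$$
Uniform extreme-value approximation is possible if and only if $\log d=o\{(\log n)^{1/3}\}$.

\emph{Remark 2}. For fixed $d$, and in particular for (\ref{pair}), the exact rate is $(\log n)^{-1/2}$. This is slower than the rate $1/\log n$ known for Gaussian arrays. It is attained by loadings near $(2\log n)^{-1/2}$, where the Gaussian term and the common factor compete to produce the extremes.

\section{Tail dependence and limiting copulas}\label{sec3}

We first take $d=2$ in (\ref{model}), and allow $m$, the loadings and $\rho=\mathrm{cor}(Z_1,Z_2)$ to depend on $n$. Let $\theta_j>0$ be the unique root, with all $\theta_ja_{jk}<1$, of
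\begin{equation}\label{root}
\frac{\theta^2}{2}+\sum_k\Bigl\{\frac{\theta a_{jk}}{1-\theta a_{jk}}+\log(1-\theta a_{jk})\Bigr\}=\log n.
\end{equation}
The left side increases from $0$ to $\infty$ on this range. Put
$$D_n=\theta_1^2-2\rho\theta_1\theta_2+\theta_2^2+\sum_k\Bigl(\log\frac{1-\theta_1a_{1k}}{1-\theta_2a_{2k}}\Bigr)^2.$$

\begin{prop}\label{p3}\rm
Consider any sequence of bivariate models satisfying (\ref{cond}) with a fixed $\eta>0$. Then $\ell_n(x_1,x_2)\to x_1+x_2$ for all $x$ if and only if $D_n\to\infty$.
\end{prop}
Appendix \ref{a4} contains the proof.

\emph{Remark 3}. Without factors, $D_n=4(1-\rho)\log n$, which gives the condition of H\"usler and Reiss (1989). For (\ref{pair}) with fixed positive loadings, $D_n$ is bounded exactly when $\min(\delta_1,\delta_2)>1$. The two conditions are thus instances of one criterion.

\begin{prop}\label{p4}\rm
Let the five parameters of (\ref{pair}) depend on $n$ in any way. The possible limits of $\ell_n$, along sequences or subsequences, are exactly $x_1+x_2$ and
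\begin{equation}\label{all}
\ell(x_1,x_2)=\E\,\ell^0\bigl(x_1,\ x_2e^{\omega V}/\E e^{\omega V}\bigr).
\end{equation}
Here $\ell^0$ is (\ref{KG}) with any $\varrho\ge0$ and $\pi_1,\pi_2\in[0,1)$, and either

(i) $V\sim\mathrm{Exp}(1)$ and $\omega<1$, or

(ii) $V$ is a standard normal variable conditioned to exceed $\nu$, and $\nu,\omega\in\mathbb R$.
\end{prop}
Appendix \ref{a5} contains the proof.

\emph{Remark 4}. The limit of Krupskii and Genton (2019) is the case $\omega=0$. Since they give $\ell^0$ in closed form, (\ref{all}) needs only a one-dimensional integral. Case (ii) with $\pi_1=\pi_2=0$ is a skewed H\"usler--Reiss function of the kind in Beranger et al.\ (2019) and Krupskii and B\'eranger (2025).

For completeness we record the limit for fixed parameters. It covers lower factors, any number of variables and locations, and the omitted case $\min(\delta_1,\delta_2)=1$, which gives independence. Each summand comes from a standard use of the lemma of Breiman (1965); compare Zhang et al.\ (2023).

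\begin{cor}\label{c1}\rm
Fix a model (\ref{model}) with all $a_j^*=\max_ka_{jk}>0$. Let $\mathcal K_j=\{k:a_{jk}=a_j^*\}$ and $R_j=(Z_j+\sum_{k\notin\mathcal K_j}a_{jk}\ee_k)/a_j^*$. Then
$$\ell_n(x)\to\sum_{\mathcal K}\E\max_{j:\,\mathcal K_j=\mathcal K}x_je^{R_j}/\E e^{R_j},$$
where the sum runs over the distinct sets among $\mathcal K_1,\ldots,\mathcal K_d$.
\end{cor}

\section{Conclusion}\label{sec4}

Under (\ref{cond}), maxima from Gaussian models with exponential factors are close to max-stable for all parameter values at once, although the relevant extreme-value copula may be far from the fixed-parameter limit. The worst-case error has order $\min\{1,(\log d)^{3/2}/(\log n)^{1/2}\}$.

Two questions remain. Our lower bound for large $d$ uses about $\log d$ factors per coordinate. For the subclass (\ref{spatial}), the power of $\log n$ is optimal, but we do not know the best power of $\log d$. Also, the explicit list in Proposition \ref{p4} is only for (\ref{pair}). It would be useful to have such a list for (\ref{model}).

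\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bartholm\'e, C. and Swan, Y. (2013). Rates of convergence towards the Fr\'echet distribution. arXiv:1311.3896.

Beranger, B., Padoan, S. A., Xu, Y. and Sisson, S. A. (2019). Extremal properties of the multivariate extended skew-normal distribution, Part B. \emph{Statist. Probab. Lett.} 147, 105--114.

Breiman, L. (1965). On some limit theorems similar to the arc-sin law. \emph{Theory Probab. Appl.} 10, 323--331.

Daniels, H. E. (1954). Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.} 25, 631--650.

Engelke, S., Opitz, T. and Wadsworth, J. (2019). Extremal dependence of random scale constructions. \emph{Extremes} 22, 623--666.

Feidt, A. (2013). Stein's method for multivariate extremes. arXiv:1310.2564.

Fisher, R. A. and Tippett, L. H. C. (1928). Limiting forms of the frequency distribution of the largest or smallest member of a sample. \emph{Proc. Camb. Phil. Soc.} 24, 180--190.

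Gong, Y. and Huser, R. (2022). Flexible modeling of multivariate spatial extremes. arXiv:2206.11414.

Hashorva, E. and Ling, C. (2016). Maxima of skew elliptical triangular arrays. arXiv:1312.2153.

Hashorva, E., Peng, Z. and Weng, Z. (2016). Higher-order expansions of distributions of maxima in a H\"usler--Reiss model. arXiv:1402.5608.

H\"usler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. \emph{Statist. Probab. Lett.} 7, 283--286.

Jan{\ss}en, A. and Drees, H. (2018). Joint exceedances of random products. arXiv:1505.03325.

Krupskii, P. and B\'eranger, B. (2025). Parsimonious factor models for asymmetric dependence in multivariate extremes. arXiv:2512.03543.

Krupskii, P. and Genton, M. G. (2018). Linear factor copula models and their properties. \emph{Scand. J. Statist.} 45, 861--878.

Krupskii, P. and Genton, M. G. (2019). A copula model for non-Gaussian multivariate spatial data. \emph{J. Multivariate Anal.} 169, 264--277. arXiv:1603.03950.

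Krupskii, P., Huser, R. and Genton, M. G. (2018). Factor copula models for replicated spatial data. \emph{J. Amer. Statist. Assoc.} 113, 467--479.

Krupskii, P., Joe, H., Lee, D. and Genton, M. G. (2018). Extreme-value limit of the convolution of exponential and multivariate normal distributions: link to the H\"usler--Rei{\ss} distribution. \emph{J. Multivariate Anal.} 163, 80--95.

Liao, X. and Peng, Z. (2014). Convergence rate of maxima of bivariate Gaussian arrays to the H\"usler--Reiss distribution. \emph{Stat. Interface} 7, 351--362.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.

Segers, J. (2012). Max-stable models for multivariate extremes. \emph{REVSTAT} 10, 61--82.

Zhang, Z., Bolin, D., Engelke, S. and Huser, R. (2023). Extremal dependence of moving average processes driven by exponential-tailed L\'evy noise. arXiv:2307.15796.
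\par}

\setcounter{section}{1}
\renewcommand{\thesection}{\Alph{section}}
\section*{Appendix}

Throughout, $t=\log n$ and $L=\log d$. The constant $K$ may change from line to line and depends only on $\eta$. We use the elementary bound
\begin{equation}\label{pois}
|C_n(e^{-x})-e^{-\ell_n(x)}|\le\Bigl(1+\sum_jx_j^2\Bigr)\big/n.
\end{equation}
It holds because $\ell_n$ is 1-Lipschitz in each argument, $|n(1-e^{-x_j/n})-x_j|\le x_j^2/n$, and $|(1-a/n)^n-e^{-a}|\le1/n$ on $[0,n]$.

\subsection{Bounds for one margin}\label{a1}

Write $Z_j=g_j^\top z$, with $z$ a standard normal vector and $|g_j|=1$. Drop the index $j$ and fix $u>\E W$. Let $\lambda=-\log\Pr(W>u)$, and let $h$ be the hazard rate of $W$. It is increasing because $W$ has a log-concave density.

Choose $\theta>0$ so that $W$ has mean $u$ under the tilted law $\d Q=e^{\theta W}\d P/\E e^{\theta W}$, where $P$ is the original law. Put
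$$\gamma=\theta g,\quad b_k=\theta a_k<1,\quad c_k=\frac{b_k}{1-b_k},\quad\zeta=z-\gamma,\quad\xi_k=(1-b_k)\ee_k.$$
Under $Q$, the vector $\zeta$ is standard normal, the $\xi_k$ are $\mathrm{Exp}(1)$, and all are independent. We have $\d Q=e^{I+N}\d P$, where
$$I=\theta^2/2+\sum_k\{c_k+\log(1-b_k)\},\qquad N=\theta(W-u)=\gamma^\top\zeta+\sum_kc_k(\xi_k-1).$$
Let $\sigma^2=\mathrm{var}_QN=\theta^2+\sum_kc_k^2$. For a statistic $R=\beta_*^\top\zeta+\sum_k\beta_k(\xi_k-1)$, write $\|R\|^2=|\beta_*|^2+\sum_k\beta_k^2$.

A log-concave density $f$ with mean $0$ and variance $1$ is at most $1$, and gives mass at least $1/e$ to each side of $0$ (Lov\'asz and Vempala, 2007, Lemmas 5.4 and 5.5). By Chebyshev's inequality, each of $[1/8,3]$ and $[-3,-1/8]$ has mass at least $1/e-1/8-1/9>1/8$. Each therefore contains a point where $f\ge1/24$, and $f\ge1/24$ between these points. For variance $\sigma^2$, this gives
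\begin{equation}\label{lc}
f\le1/\sigma,\qquad f\ge1/(24\sigma)\ \text{ on }[-\sigma/8,\sigma/8],\qquad f(w)\le24/|w|.
\end{equation}
The last bound holds because $f\ge\min\{f(0),f(w)\}\ge f(w)/24$ between $0$ and $w$.

\begin{lem}\label{l1}\rm
The following hold with an absolute constant $K$.

(a) $\max(0,\log\sigma)\le\lambda-I\le\log(1+\sigma)+K$.

(b) If $\sigma\ge K$ and $|w|\le\sigma/32$, then $|h(u+w/\theta)/\theta-1|\le K/\sigma$.

(c) If $\sigma\ge1$ and all $|\beta_k|\le1/2$, then $\E(e^{|R|};N\ge-2)\le K\exp(-\lambda+\|R\|^2)$.
\end{lem}

\emph{Proof.} The $Q$-density $f$ of $N$ is log-concave with mean zero. Part (a) follows from $e^{I-\lambda}=\int_0^\infty e^{-y}f(y)\d y$ and (\ref{lc}).

For (b), concavity and (\ref{lc}) give $|(\log f)'|\le K/\sigma$ on $[-\sigma/16,\sigma/16]$. Hence $f(w+y)/f(w)$ is at most $e^{Ky/\sigma}$ for all $y>0$, and at least $e^{-Ky/\sigma}$ for $0<y\le\sigma/32$. Insert these bounds in
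$$\theta/h(u+w/\theta)=\int_0^\infty e^{-y}f(w+y)/f(w)\,\d y.$$

For (c), we have $\E_Qe^R\le\exp(\|R\|^2)$, since $-\beta-\log(1-\beta)\le\beta^2$ for $|\beta|\le1/2$. Let $\tilde Q$ be $Q$ tilted by $e^R$. Under $\tilde Q$, the vector $\zeta$ is shifted and the $\xi_k$ are independent exponentials with means at least $2/3$. So $N$ is log-concave with standard deviation at least $2\sigma/3$, and
$$\E(e^R;N\ge-2)=e^{-I}\,\E_Q(e^R)\,\E_{\tilde Q}(e^{-N};N\ge-2)\le Ke^{-I+\|R\|^2}/\sigma.$$
Now use (a), and repeat with $-R$.\hfill$\Box$

\medskip
Put $\psi_k=\max(b_k,-1)$ and $v=\theta^2+\sum_k\psi_kc_k$. The numbers $\psi_k$ and $c_k$ have the same sign, and $|\psi_k|\le\min(1,2|c_k|)$. Therefore
\begin{equation}\label{v}
\theta^2+\sum_k\psi_k^2\le2v,\qquad v\le2\sigma^2.
\end{equation}

\begin{lem}\label{l2}\rm
If (\ref{cond}) holds, $t\ge K$ and $|\lambda-t|\le\eta t/4$, then $v\ge\eta t/2$ and $\sigma^2\ge\eta t/4$.
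\end{lem}

\emph{Proof.} Any level $\lambda>1$ corresponds to some $u>\E W$, so the notation applies. The summands of $I$ are nonnegative, so $\theta\le(2\lambda)^{1/2}\le t$. As all $b_k<1$, we get $\theta r_j\le1$.

If $b_k\ge-1$, then $c_k+\log(1-b_k)\le c_k-b_k=\psi_kc_k$. If $b_k<-1$, then $c_k\le-1/2$, so $c_k+\log(1-b_k)\le\psi_kc_k+\log|b_k|$. By (\ref{cond}), $I\le v+(1-\eta)t$.

Next, $c_k^2\le\psi_kc_k$ if $b_k<0$, and $c_k^2=(1+c_k)\psi_kc_k\le(2+v)\psi_kc_k$ otherwise. Hence $\sigma\le1+v$. Lemma \ref{l1}(a) gives $3\eta t/4\le v+\log(2+v)+K$. This proves the bound on $v$, and (\ref{v}) gives that on $\sigma$.\hfill$\Box$

\subsection{Proof of Proposition \ref{p1}}\label{a2}

Since $\eps$ is small, $t$ is large and $L\le t^{1/3}$. Fix $x$ with $X\le\log t$, and put
$$y_j=e^{\tau_j}=Y_j/n,\qquad A=\max_jx_jy_j,\qquad B=\max_jy_j,\qquad J=\lfloor\eta t/4\rfloor.$$
Then $A\le XB$ and $n\Pr(B>a)\le d/a$. We compare $\ell_n(x)=n\Pr(A>1)$ with
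$$\ell^\circ(x)=(n/L)\,\E(A;1<B\le d).$$
Both are expectations of bounded functions of $Y$ that are continuous off finitely many hyperplanes $\{Y_j=\text{constant}\}$. They are therefore continuous in $\Sigma$. In Steps 1--4 we may thus take $\Sigma$ nonsingular, so that $\tau$ has a density.

\emph{Step 1: integration by parts at one level.} For integers $|s|\le J$, let $S_{is}=\{|\tau_i-s|\le1\}$, so that $n\Pr(S_{is})\le3e^{-s}$. Use the notation of Appendix \ref{a1} for $W_i$ at level $\lambda=t+s$, and add primes for $W_j$ at level $t+s'$. Since $\d\tau_i/\d N=h_i(W_i)/\theta$, Lemmas \ref{l1}(b) and \ref{l2} show that
\begin{equation}\label{slice}
|N|\le2\quad\text{and}\quad|h_i(W_i)/\theta-1|\le Kt^{-1/2}\quad\text{on }S_{is}.
\end{equation}
Define
$$\mathcal V_{is}=\frac1v\Bigl(\gamma^\top\nabla_z+\sum_k\psi_k\ee_k\frac{\partial}{\partial\ee_k}\Bigr),\qquad M_{is}=\frac1v\Bigl\{\gamma^\top z+\sum_k\psi_k(\ee_k-1)\Bigr\}.$$
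For bounded Lipschitz functions $G$ of $(z,\ee)$, integration by parts in each variable gives
\begin{equation}\label{ibp}
\E(\mathcal V_{is}G)=\E(M_{is}G).
\end{equation}
From $\ee_k-1=c_k+(\xi_k-1)/(1-b_k)$ and $v\mathcal V_{is}(\theta'W_j)=\gamma^\top\gamma'+\sum_k\psi_kb_k'\ee_k$, we obtain two exact identities:
\begin{align*}
M_{is}&=1+(N+R)/v,& R&=\sum_k\frac{\psi_k-b_k}{1-b_k}(\xi_k-1),\\
\mathcal V_{is}(\theta'W_j)&=M_{is}-R'/v,& R'&=\gamma^\top\zeta'+\sum_k\psi_k(\xi_k'-1).
\end{align*}
The point is that $R'$ is centered under the tilt belonging to $W_j$, however $W_i$ and $W_j$ are related. In both $R$ and $R'$, the $k$th coefficient has modulus at most $|\psi_k|\le1$. By (\ref{v}), $\|R\|^2$ and $\|R'\|^2$ are at most $2v$.

Let $\Gamma_{isj}=|M_{is}-1|+|\mathcal V_{is}\tau_j-1|$. As $\mathcal V_{is}\tau_j=h_j(W_j)\mathcal V_{is}W_j$, (\ref{slice}) gives
$$\Gamma_{isj}\le K_1\{t^{-1/2}+(|R|+|R'|)/v\}\quad\text{on }S_{is}\cap S_{js'},$$
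with $K_1$ depending only on $\eta$. By Lemma \ref{l2}, we may apply Lemma \ref{l1}(c) to $(Lt)^{1/2}R/v$. For $a>0$, it yields
$$n\Pr(|R|/v>a,\ S_{is})\le Kd^{4/\eta}\exp\{-s-a(Lt)^{1/2}\}.$$
The same holds for $R'$ on $S_{js'}$, with $s'$ for $s$. Thus $n\Pr\{\Gamma_{isj}>K_1(t^{-1/2}+2a),\,S_{is}\cap S_{js'}\}$ is bounded by each of
$$Kd^{4/\eta}e^{-a(Lt)^{1/2}}\max(e^{-s},e^{-s'})\qquad\text{and}\qquad3\min(e^{-s},e^{-s'}).$$
Take their geometric mean and integrate over $a\ge(10+4/\eta)(L/t)^{1/2}$. For a number $\eps_0\le K(L/t)^{1/2}$ not depending on the indices, this gives
\begin{equation}\label{err}
n\E\{(\Gamma_{isj}-\eps_0)_+;\,S_{is}\cap S_{js'}\}\le Kd^{-5}t^{-1/2}e^{-(s+s')/2}.
\end{equation}

\emph{Step 2: a test function.} For a function $\Psi$ of $\tau$, write $\partial_j=\partial/\partial\tau_j$, $\mathcal D=\sum_j\partial_j$ and $\langle\Psi\rangle=|\Psi|+\sum_j|\partial_j\Psi|$. Let
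$$\chi(B)=\min\{1,(1-L^{-1}\log B)_+\},\qquad\Psi_0=\min(1,A)-A\chi(B).$$
Since $\mathcal DA=A$ and $\mathcal D\log B=1$, almost everywhere $\Psi_0-\mathcal D\Psi_0=1(A>1)-(A/L)1(1<B\le d)$. Hence
\begin{equation}\label{stein}
n\E(\Psi_0-\mathcal D\Psi_0)=\ell_n(x)-\ell^\circ(x).
\end{equation}
On $\{B\le1\}$, $\{1<B\le d\}$ and $\{B>d\}$, the function $\langle\Psi_0\rangle$ is at most $2X1(A>1)$, $KA$ and $2$, respectively. So
\begin{equation}\label{size}
n\E\langle\Psi_0\rangle\le K\{X\ell_n(x)+L\ell^\circ(x)+1\}.
\end{equation}

To stay within the levels of Step 1, put $\hat A=\max(A,Xe^{-J})$ and
$$\Psi=\{\min(1,\hat A)-\hat A\chi(B)\}\min\{1,(J-\log B)_+\}.$$
The function $\langle\Psi-\Psi_0\rangle$ vanishes on $\{B<1\}$. It is at most $KXe^{-J}$ on $\{1<B\le e^{J-1}\}$ and at most $K$ on $\{B>e^{J-1}\}$. Therefore
\begin{equation}\label{trunc}
n\E\langle\Psi-\Psi_0\rangle\le KXde^{-J}\le1/t.
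\end{equation}
Also, $\Psi=0$ unless $1/X<B<e^J$. It depends on $\tau_j$ only where $x_jy_j=\hat A$ or $y_j=B\ge1$. It follows that
$$|\Psi|\le Xd,\qquad|\partial_j\Psi|\le KXd\min(1,y_j)\,1(|\tau_j|\le J).$$

\emph{Step 3: a partition of unity.} On $\{B\ge1/X\}$, put $\tilde w_i=\{y_i-1/(2dX)\}_+$ and $w_i=\tilde w_i/\sum_j\tilde w_j$. There $\sum_j\tilde w_j\ge1/(2X)$, so
$$\sum_{i,j}|\partial_jw_i|\le2\sum_{j:\,\tilde w_j>0}y_j\Big/\sum_j\tilde w_j\le4.$$
Let $\Psi_{is}=\Psi w_i(1-|\tau_i-s|)_+$ for $|s|\le J$, extended by zero. Since $2dX\le e^J$,
$$\Psi=\sum_{i,s}\Psi_{is},\qquad\sum_{i,s}\langle\Psi_{is}\rangle\le K\langle\Psi\rangle.$$
Each $\Psi_{is}$ is supported in $S_{is}\cap\{y_i\ge1/(2dX)\}$. Its last two factors depend on $\tau_j$ only where $y_j\ge1/(2dX)$. Consequently
\begin{equation}\label{crude}
\begin{aligned}
|\Psi_{is}|&\le K(dX)^3\min(1,y_i)^2,\\
|\partial_j\Psi_{is}|&\le K(dX)^3\min(1,y_i)\min(1,y_j)\,1(|\tau_j|\le J).
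\end{aligned}
\end{equation}

\emph{Step 4: summation.} Each $h_j(W_j)$ is bounded on $\{\tau_j\le J\}$, so $\Psi_{is}$ is a bounded Lipschitz function of $(z,\ee)$. By (\ref{ibp}) and the chain rule,
$$\E(\Psi_{is}-\mathcal D\Psi_{is})=\E\{\Psi_{is}(1-M_{is})\}+\sum_j\E\{\partial_j\Psi_{is}\,(\mathcal V_{is}\tau_j-1)\}.$$
Bound $|1-M_{is}|$ by $\Gamma_{isi}$ and $|\mathcal V_{is}\tau_j-1|$ by $\Gamma_{isj}$, and use $\Gamma\le\eps_0+(\Gamma-\eps_0)_+$. Multiply by $n$ and sum over $i$ and $s$. The terms with $\eps_0$ contribute at most $K\eps_0n\E\langle\Psi\rangle$. For the others, cover $\{|\tau_j|\le J\}$ by the sets $S_{js'}$. By (\ref{err}) and (\ref{crude}), they contribute at most
$$Kd^2(dX)^3d^{-5}t^{-1/2}\Bigl\{\sum_{s\in\mathbb Z}\min(1,e^{s+1})e^{-s/2}\Bigr\}^2\le KX^3t^{-1/2}.$$
With (\ref{stein})--(\ref{trunc}), we get
$$|\ell_n(x)-\ell^\circ(x)|\le K(L/t)^{1/2}\{X\ell_n(x)+L\ell^\circ(x)+1\}+KX^3t^{-1/2}.$$
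Here $X(L/t)^{1/2}\le t^{-1/3}\log t$ is small. Writing $\ell_n\le\ell^\circ+|\ell_n-\ell^\circ|$ on the right gives
\begin{equation}\label{pre}
|\ell_n(x)-\ell^\circ(x)|\le K\eps X^3\{1+\ell^\circ(x)\}.
\end{equation}

\emph{Step 5: normalization.} At the $j$th unit vector $e_j$ we have $\ell_n(e_j)=1$. So (\ref{pre}) gives $|\ell^\circ(e_j)-1|\le K\eps$, and in particular $\Pr(\Omega)>0$. Now $\ell_n^*(x)$ is $\ell^\circ$ evaluated at the vector with entries $x_j/\ell^\circ(e_j)$. Hence $|\ell^\circ-\ell_n^*|\le K\eps\ell_n^*$, and (\ref{mainl}) follows.

For (\ref{main}), write $u=e^{-x}$. If $X>\log t$, both copulas are at most $\min_ju_j<1/t$. Otherwise put $\kappa=K\eps X^3$, with $K$ from (\ref{mainl}), and $a=\min\{\ell_n(x),\ell_n^*(x)\}\ge X-1$. If $\kappa<1/2$, then $|\ell_n(x)-\ell_n^*(x)|\le2\kappa(1+a)$, so
$$|e^{-\ell_n(x)}-e^{-\ell_n^*(x)}|\le2\kappa(1+a)e^{-a}\le2\kappa Xe^{1-X}.$$
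The same inequality is trivial if $\kappa\ge1/2$. Since $X^4e^{-X}$ is bounded, (\ref{pois}) completes the proof.\hfill$\Box$

\subsection{Proof of Proposition \ref{p2}}\label{a3}

Put $T=(2t)^{1/2}$. All constants here are absolute. Since $C_{2n}(u)=C_n(u^{1/2})^2$, and this operation leaves extreme-value copulas unchanged,
\begin{equation}\label{double}
3\Delta_n\ge\sup_u|C_n(u)-C_{2n}(u)|.
\end{equation}

\emph{Case 1: $d=2$.} Let $W_i=Z_0+\ee_0/\beta_i$, with $\beta_1=T$ and $\beta_2=T-4$. For $\lambda\in[t,t+1]$, define $u_i$ by $\Pr(W_i>u_i)=e^{-\lambda}$. With $\mathcal R=(1-\Phi)/\phi$, direct integration gives
$$\Pr(W_i>u)=e^{\beta_i^2/2-\beta_iu}\{\Phi(u-\beta_i)+\phi(u-\beta_i)\mathcal R(u)\}.$$
For fixed $w$, the logarithm of this at $u=T+w$ is $-t-Tw+O(1)$. So $u_i-T\to0$. This limit and those below are uniform in $\lambda$.

Put $p_i=u_i-\beta_i$ and
$$k_i=e^{\lambda+\beta_i^2/2-\beta_iu_i}=1/\{\Phi(p_i)+\phi(p_i)\mathcal R(u_i)\}.$$
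Then $p_1\to0$, $p_2\to4$, $k_1\to2$ and $k_2\to1/\Phi(4)$. The hazard rate of $W_i$ at $u_i$ is $\beta_ik_i\Phi(p_i)$, so
$$\d k_i/\d\lambda=k_i-1/\Phi(p_i)=-k_i\phi(p_i)\mathcal R(u_i)/\Phi(p_i).$$

The event $\{W_2>u_2,W_1\le u_1\}$ is $\{\beta_2(u_2-Z_0)<\ee_0\le\beta_1(u_1-Z_0)\}$. It requires $Z_0<z^*=T-2-\frac14\log(k_1/k_2)$. We have $z^*-T\to y^*\in(-2.2,-2)$, so $z^*<\min(u_1,u_2)$ for large $n$. Thus
$$\vartheta(\lambda):=e^\lambda\Pr(W_1>u_1\text{ or }W_2>u_2)=1+k_2\Phi(z^*-\beta_2)-k_1\Phi(z^*-\beta_1).$$
The partial derivative of the right side in $z^*$ is zero. Since $T\mathcal R(u_i)\to1$,
$$T\vartheta'(\lambda)\to4\phi(0)\Phi(y^*)-\phi(4)\Phi(y^*+4)/\Phi(4)^2>0.02.$$
Now $\ell_n(1,1)=\vartheta(t)$ and $\ell_{2n}(1,1)=\vartheta(t+\log2)$ both lie in $[1,2]$. So (\ref{pois}) and (\ref{double}) give $\Delta_n\ge t^{-1/2}/K$. For fixed $n$, $\Delta_n$ is continuous in the parameters. We may therefore take $\rho<1$ and small positive $\alpha_1,\alpha_2$.

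\emph{Case 2: general $d$.} Adding independent coordinates cannot decrease $\Delta_n$. Let $l=\lfloor\min(\log_4d,t^{1/3})\rfloor$. Case 1 covers bounded $d$, so we may assume that $l$ exceeds a large absolute constant. It suffices to obtain $\Delta_n\ge l^{3/2}t^{-1/2}/K$ in dimension $4^l$.

Let $\alpha=1/T$, $\alpha'=1/(T+2\sqrt l)$ and $\bar\alpha=(\alpha+\alpha')/2$. Define a block of $k=2^l$ variables by
$$W_\iota=Z_0+\sum_{r=1}^l(\alpha\ee_{r,\iota_r}+\alpha'\ee_{r,3-\iota_r}),\qquad\iota\in\{1,2\}^l.$$
The minimum and the range of two independent unit exponentials are independent exponentials with means $1/2$ and $1$. Hence, with independent $\mathrm{Gamma}(l,1)$ variables $G$ and $G'$,
$$W_\iota\overset{d}{=}Z_0+\alpha G+\alpha'G',\qquad\max_\iota W_\iota\overset{d}{=}Z_0+\alpha G+\bar\alpha G'.$$
Denote the hazard rates of these two laws by $h$ and $\bar h$.

For $\lambda\in[t,t+2l]$, define $u=u(\lambda)$ by $\Pr(W_\iota>u)=e^{-\lambda}$. Then $u=T+w\sqrt l$ with $|w|\le1$, for large $n$. Indeed, $\Pr(W_\iota>T-\sqrt l)\ge1-\Phi(T-1)\ge e^{-t}$, while Chernoff's bound with exponent $T-\sqrt l$ gives
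$$-\log\Pr(W_\iota>T+\sqrt l)\ge t+T\sqrt l-2l-2l\log T\ge t+2l.$$

Write the tilting parameters of the two laws at $u$ as $T-y\sqrt l$ and $T-\bar y\sqrt l$. Also write $1/\bar\alpha=T+\kappa\sqrt l$, where $0\le\kappa\le1$. The equations for the tilted means become
$$f_2(y)=w=f_\kappa(\bar y),\qquad f_\kappa(y)=-y+1/y+1/(y+\kappa).$$
These functions decrease, $f_\kappa>f_2$, $f_2(1/2)>1$ and $f_\kappa(2)\le-1$. So $1/2\le y\le\bar y\le2$. On $[1/2,2]$ we have $f_\kappa-f_2\ge1/12$ and $|f_\kappa'|\le9$, which gives $\bar y-y\ge1/108$.

By Lemma \ref{l1}(b) and $\sigma\ge\theta$, each hazard rate at $u$ is within an absolute constant of its tilting parameter. As $l$ is large, $h(u)-\bar h(u)\ge\sqrt l/200$ and $h(u)\le2\sqrt t$. Therefore $\vartheta(\lambda)=e^\lambda\Pr\{\max_\iota W_\iota>u(\lambda)\}$ satisfies
\begin{equation}\label{growth}
(\log\vartheta)'(\lambda)=1-\bar h(u)/h(u)\ge(l/t)^{1/2}/400\quad(t\le\lambda\le t+2l).
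\end{equation}

Since $1\le\vartheta\le k$, some $\lambda_0\in[t,t+l]$ has $\vartheta(\lambda_0)=e^{\lambda_0-t}$. Put $x=e^{t-\lambda_0}\le1$. For one block, $\ell_n(x,\ldots,x)=1$, whereas (\ref{growth}) gives
$$\ell_{nk}(x,\ldots,x)=\vartheta(\lambda_0+\log k)/\vartheta(\lambda_0)\ge1+a,\qquad a=l^{3/2}t^{-1/2}/800.$$
Take $k$ independent blocks, with indicator vectors $\mathbf1_1,\ldots,\mathbf1_k$ and $\mathbf1=\sum_r\mathbf1_r$. By independence, $C_n(e^{-x\mathbf1/k})$ equals the one-block copula $C_{nk}$ at $(e^{-x},\ldots,e^{-x})$. So (\ref{pois}) gives
$$C_n(e^{-x\mathbf1_r})\ge e^{-1}-2k/n,\qquad C_n(e^{-x\mathbf1/k})\le e^{-1-a}-2k/n.$$
Stable tail dependence functions are convex. Hence every extreme-value copula $C^*$ satisfies $C^*(e^{-x\mathbf1/k})\ge\min_rC^*(e^{-x\mathbf1_r})$. Thus $2\Delta_n\ge e^{-1}(1-e^{-a})-4k/n\ge a/K$, which proves (a).

\emph{Part (b).} Let $W_i=Z_0+\ee_i-n\ee_0$ $(i=1,2)$. For $n\ge3$, the product in (\ref{cond}) is $n$. For any integrable $S$ independent of $\ee_0$, we have $n\Pr(S-n\ee_0>w)\to\E(S-w)_+$, locally uniformly in $w$. So $\ell_n(x,x)\to xg(x)$, where
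$$x=\E(Z_0+\ee_1-w)_+,\qquad xg(x)=\E\{Z_0+\max(\ee_1,\ee_2)-w\}_+.$$
Here $g>1$, and $g(x)\to1$ as $x\to\infty$. Hence $g(x)\ne g(x/2)$ for some $x$. In the same model, $\ell_{2n}(x,x)=2\ell_n(x/2,x/2)\to xg(x/2)$. Apply (\ref{pois}) and (\ref{double}).\hfill$\Box$

\subsection{Proofs of Proposition \ref{p3} and Corollary \ref{c1}}\label{a4}

Use the notation of Appendix \ref{a1} at level $\lambda=t$, without primes for $W_1$ and with primes for $W_2$. By Lemma \ref{l2}, $\sigma,\sigma'\to\infty$.

We first replace the roots of (\ref{root}) by $\theta$ and $\theta'$. As a function of $\log\theta$, the vector $(\gamma,\{\log(1-b_k)\}_k)$ has speed $\sigma$, while $I$ has derivative $\sigma^2$, and $\sigma$ increases. Equation (\ref{root}) says that $I=t$. By Lemma \ref{l1}(a), moving from $\theta$ to $\theta_1$ moves this vector by at most
\begin{equation}\label{move}
\{\log(1+\sigma)+K\}/\sigma\to0.
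\end{equation}
The same holds for $W_2$. We may thus take
$$D_n=|\gamma'-\gamma|^2+\sum_k(\log q_k)^2,\qquad q_k=(1-b_k')/(1-b_k).$$
By (\ref{mainl}) and compactness, we may pass to a subsequence along which $\ell_n$ tends to a stable tail dependence function $\ell$, and one of the three cases below holds. Recall that $\ell(x)=x_1+x_2$ exactly when $2-\ell(1,1)=\lim n\Pr(\tau_1>0,\tau_2>0)$ is zero.

Computing $\log(\d Q'/\d Q)$ in two ways gives
\begin{equation}\label{lr}
I'+N'-I-N=R-H,
\end{equation}
where now
$$R=(\gamma'-\gamma)^\top\zeta-\sum_k(q_k-1)(\xi_k-1),\qquad H=\tfrac12|\gamma'-\gamma|^2+\sum_k(q_k-1-\log q_k).$$
By Lemma \ref{l1}(c), applied to a small multiple, any sequence of statistics with bounded $\|\cdot\|$ is tight given $\tau_1>0$. The same holds with primes given $\tau_2>0$.

\emph{Case 1: $D_n$ is bounded.} Then $H$, $\|R\|$ and $\max_k|\log q_k|$ are bounded. Since $c_k'=(c_k+1-q_k)/q_k$, we have $\sigma'=O(\sigma)$, and by symmetry $\sigma=O(\sigma')$. Lemma \ref{l1}(a) shows that $I-I'$ is bounded.

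Given $\tau_1>0$, the variable $\tau_1$ is $\mathrm{Exp}(1)$. By Lemma \ref{l1}(b) and (\ref{lr}), $N$ and $N'$ are then tight, and
\begin{equation}\label{tight}
\tau_1=N+o_P(1),\qquad\tau_2=N+R+(I-I'-H)+o_P(1).
\end{equation}
So $1+x_2-\ell(1,x_2)=\lim_n\Pr(\tau_2>-\log x_2\mid\tau_1>0)$ tends to $1$ as $x_2\to\infty$. In particular, $\ell$ is not $x_1+x_2$.

\emph{Case 2: $D_n\to\infty$ and $\max_k|\log q_k|$ is bounded.} Define $\tilde R$ and $\tilde H$ by interchanging $W_1$ and $W_2$. Each of $H$, $\tilde H$, $\|R\|^2$ and $\|\tilde R\|^2$ is of exact order $D_n$. By (\ref{lr}), $R+\tilde R=H+\tilde H$, so
$$n\Pr(\tau_1>0,\tau_2>0)\le\Pr(R\ge H\mid\tau_1>0)+\Pr(\tilde R\ge\tilde H\mid\tau_2>0).$$
Both terms tend to zero, because $R/D_n^{1/2}$ and $\tilde R/D_n^{1/2}$ are tight under the respective conditional laws.

\emph{Case 3: $\max_k|\log q_k|\to\infty$.} By symmetry, assume $q_k\to\infty$ for some $k=k(n)$. Let $a=q_k^{-1/2}\le1/2$. As $\xi_k'=q_k\xi_k$,
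$$n\Pr(\tau_1>0,\tau_2>0)\le\Pr(\xi_k'\ge1/a\mid\tau_2>0)+ne^{-I}\E_Q(e^{-N};N>0,\xi_k<a).$$
The first term tends to zero by tightness, and $ne^{-I}\le K\sigma$. Let $f_0$ be the $Q$-density of $N-c_k(\xi_k-1)$, which is centered, log-concave and independent of $\xi_k$. Then
$$\E_Q\{e^{-N}1(N>0)\mid\xi_k\}\le\sup\{f_0(w):w\ge c_k(1-\xi_k)\}.$$
If $|c_k|\le\sigma/2$, this is at most $2/\sigma$ by (\ref{lc}). Otherwise $c_k>\sigma/2$, because $c_k>-1$. The last bound in (\ref{lc}) then gives $96/\sigma$ when $\xi_k<a$. So the second term is at most $Ka\to0$. This proves Proposition \ref{p3}.\hfill$\Box$

\medskip
For Corollary \ref{c1}, condition (\ref{cond}) holds with $\eta=1/2$ for large $n$, and $\theta_j\to1/a_j^*$. If $\mathcal K_i\ne\mathcal K_j$, then $D_n\to\infty$ for that pair. By Proposition \ref{p3} and Bonferroni's inequalities, it suffices to treat one group $\mathcal K$.

In that group, $W_j/a_j^*=G+R_j$ with $G=\sum_{k\in\mathcal K}\ee_k$. The tail of $e^G$ is regularly varying with index $-1$. Breiman's lemma then states that $\Pr(G+S>w)\sim\E(e^S)\Pr(G>w)$ whenever $S$ is independent of $G$ and $\E e^{aS}<\infty$ for some $a>1$. Let $\Pr(G>w_n)=1/n$. Taking $S=R_j$ shows that the $(1-x_j/n)$-quantile of $G+R_j$ is $w_n-\log(x_j/\E e^{R_j})+o(1)$. Taking $S=\max_j\{R_j+\log(x_j/\E e^{R_j})\}$ gives the limit.\hfill$\Box$

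\subsection{Proof of Proposition \ref{p4}}\label{a5}

Suppose that $\ell_n\to\ell$ along a subsequence and that $\ell$ is not $x_1+x_2$. Then Case 1 of Appendix \ref{a4} applies. Take $g_1=(1,0)^\top$ and $g_2=(\rho,\sqrt{1-\rho^2})^\top$. Here $q_1=1/(1-b_1)$ and $q_2=1-b_2'$. Along a further subsequence,
\begin{equation}\label{lims}
b_1\to\pi_1,\quad b_2'\to\pi_2,\quad q_0\to q,\quad\gamma'-\gamma\to(\mu,\varrho)^\top,\quad c_0/\theta\to\kappa,
\end{equation}
where $\pi_1,\pi_2\in[0,1)$, $0<q<\infty$ and $0\le\kappa\le\infty$. We may also assume that $I-I'-H$ converges.

Given $\tau_1>0$, the law of $(\zeta,\xi)$ has $Q$-density proportional to $e^{-N}1(N>0)$, where
$$N=\theta\zeta_1+c_0(\xi_0-1)+c_1(\xi_1-1).$$
The variables $\zeta_2$ and $\xi_2$ keep their standard laws and are independent of the rest. Also, $c_1$ is bounded and $\theta^2+c_0^2\to\infty$.

\emph{Case 1: $\kappa<\infty$.} Then $\theta\to\infty$. The density of $(N,\xi_0,\xi_1)$ on $(0,\infty)^3$ is proportional to
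$$e^{-N-\xi_0-\xi_1}\phi[\{N-c_0(\xi_0-1)-c_1(\xi_1-1)\}/\theta].$$
By dominated convergence, these variables are independent in the limit. There $N$ and $\xi_1$ are $\mathrm{Exp}(1)$, $\xi_0$ has density proportional to $e^{-\xi_0}\phi\{\kappa(\xi_0-1)\}$, and $\zeta_1=-\kappa(\xi_0-1)$.

If $\kappa=0$, put $V=\xi_0$ and $\omega=1-q$, which is (i). If $\kappa>0$, put $V=\kappa(\xi_0-1)+1/\kappa$ and $\omega=(1-q)/\kappa-\mu$, which is (ii) with $\nu=1/\kappa-\kappa$.

\emph{Case 2: $\kappa=\infty$.} Then $c_0\to\infty$. Use $N$ as a coordinate in place of $\xi_0$. Dominated convergence shows that $\xi_0\to1$, and that $N$, $\xi_1$ and $\zeta_1$ become independent with laws $\mathrm{Exp}(1)$, $\mathrm{Exp}(1)$ and standard normal. Put $\omega=0$, and replace $\varrho$ by $(\varrho^2+\mu^2)^{1/2}$.

In both cases, (\ref{tight}) shows that, given $\tau_1>0$, the pair $(\tau_1,\tau_2-\tau_1)$ converges in law to $(N,S)$. Here $N\sim\mathrm{Exp}(1)$ is independent of
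$$S=\text{constant}+\varrho Z_0+\omega V+\pi_2\xi_2-\pi_1\xi_1/(1-\pi_1),$$
and the summands are independent. For $x_1\le1$, it follows that
$$x_1+x_2-\ell(x_1,x_2)=\Pr(x_1e^N>1,\ x_2e^{N+S}>1)=\E\min(x_1,x_2e^S).$$
By homogeneity, the outer expressions agree for all $x$. Case 1 of Appendix \ref{a4}, with the variables interchanged, gives $x_1+1-\ell(x_1,1)\to1$ as $x_1\to\infty$. So $\E e^S=1$, which fixes the constant, and $\ell(x)=\E\max(x_1,x_2e^S)$. This equals (\ref{all}), because weighting by $(1-\pi_1)e^{\pi_1\ee_1}$ gives $\ee_1$ the law of $\xi_1/(1-\pi_1)$.

It remains to attain each limit. Independence is immediate. Fix $\pi_1,\pi_2\in[0,1)$, $\varrho\ge0$, $q>0$ and $0\le\kappa<\infty$. Prescribe
$$b_1=\pi_1,\qquad b_2'=\pi_2,\qquad c_0=\kappa(2t)^{1/2}+t^{1/4},\qquad1+c_0'=(1+c_0)/q.$$
For large $n$, solve $I=I'=t$ for $\theta$ and $\theta'$. This gives $\theta=(2t)^{1/2}-\kappa+o(1)$ and $\theta'=(2t)^{1/2}-\kappa/q+o(1)$. Take the loadings $b_k/\theta$ and $b_k'/\theta'$, and $\rho=\{1-(\varrho/\theta')^2\}^{1/2}$.

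Then $\theta$ and $\theta'$ are the roots of (\ref{root}). By (\ref{move}), the limits (\ref{lims}) hold with $\mu=\kappa(1-1/q)$. For $\kappa=0$, $\omega=1-q$ takes every value below $1$. For $\kappa>0$, $\nu=1/\kappa-\kappa$ takes every real value. For each such $\kappa$, so does $\omega=(1-q)(1/\kappa+\kappa/q)$ as $q$ ranges over $(0,\infty)$.\hfill$\Box$

\end{document}
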